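# Decentralized Stability Certificates for Lossless Droop-Controlled Grids: The Role of a Moving Network State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized certificates for inverter-based grids usually concern an operating point, although loads, set-points and switching keep the network state in motion. This paper certifies the motion itself, for nonlinear droop-controlled inverters on lossless quasi-static lines with arbitrarily fast inputs. Suppose that voltages stay in an explicit band below a common ceiling on the no-load voltages, that line angles stay within a limit, and that each bus meets a bound on its frequency loop. Then the trajectory is stable for all voltage droop gains and voltage time constants. On a uniformly connected grid, any two such trajectories with the same inputs converge exponentially to each other, up to a rotation. At small angles the band is $1/7$ of the ceiling for reactive-current feedback and about $15.3\%$ for reactive-power feedback. When lines may switch, the first value is exact and the second is within $0.1$ percentage point of exact. The frequency-loop bound, which is unnecessary at an equilibrium of a fixed grid, cannot be dropped.

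## I. Introduction

Grids dominated by inverter-based resources (IBRs) can develop oscillations at frequencies that no disturbance contains. Such grids are also rarely at rest, because generation fluctuates, large loads pulse and lines are switched. The two facts are related. A system can be stable at every operating point it visits and still be destabilized by moving among them, and parametric resonance of this kind has long been studied in power systems [14]. Excluding unforced oscillations therefore requires a statement about trajectories.

Decentralized certificates replace a system-wide eigenvalue computation by local tests [1], [2], [6]. For lossless droop-controlled grids, Wang, Chatterjee, Geng, Pates and Mallada [1] showed how such a test depends on the network state. Line loading and reactive flows limit the voltage droop gains, while the frequency droop gains and filters remain free. Bačić et al. [3] found an exact criterion for the same setting, and [4], [5] extend frequency-domain tests to ranges of operating points. These works address small-signal stability at operating points.

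In this paper, we certify arbitrary trajectories of the nonlinear model of [1]. The main device is a storage function that weights each voltage perturbation, roughly, by the inverse of the present voltage sag at its bus. A loaded line can amplify perturbations, but it also depresses the voltages at its ends, which lowers the weights. Inside an explicit envelope the second effect outweighs the first. Each line is then dissipative without drawing on any voltage droop gain.

The resulting certificate reverses the roles found in [1]. Voltage gains are free as long as the state stays in the envelope, and the frequency loop is constrained (Theorem 1). On a uniformly connected grid, a trajectory in the envelope then sustains no subharmonic or unforced oscillation (Corollary 1). Under switching, the envelope is exact for one standard voltage loop and within $0.001$ of exact for the other. The frequency bound is exact in the limit of a narrow voltage band (Theorem 2). For fixed lines, a common frequency time constant and narrow envelopes, we determine the order of the frequency bound (Theorem 3).

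Earlier nonlinear results have a different scope. The energy and Bregman functions of [7], [8] give convergence to an equilibrium under conditions on the gains. The convexity domain of [9] is a matrix inequality in the line parameters. The transient certificates of [10] and the contraction property of phase oscillators [11] assume fixed voltage magnitudes. Our proof uses contraction analysis [12], and its frequency estimate is of circle-criterion type [13]. The voltage storage adapts the quotient $\xi^2/y$ familiar from Bellman-function proofs of the Carleson embedding theorem [15]. The main counterexample imitates the near-extremals of Hardy's inequality [16].

Section II collects standard tools and Section III describes the model. Section IV states the results and proves the certificate. Section V gives examples and Section VI concludes. The remaining proofs are in the Appendix.

## II. Preliminaries

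We consider systems $\dot x=F(t,x)$ that are smooth in $x$ and piecewise continuous in $t$. The variational equation is $\delta\dot x=\partial_xF(t,x)\,\delta x$.

### A. Incremental Stability

**Lemma 1 (Contraction on convex sets, cf. [12]).** Let $V$ and $R_t$ be quadratic forms that do not depend on $x$, and let $\mathcal X_t$ be convex sets. Suppose that the variational equation gives $\frac{d}{dt}V(\delta x)\le-R_t(\delta x)$ whenever $x\in\mathcal X_t$. Then any two solutions with $x(t),\tilde x(t)\in\mathcal X_t$ satisfy $\frac{d}{dt}V(x-\tilde x)\le-R_t(x-\tilde x)$.

*Proof.* We have $F(t,x)-F(t,\tilde x)=\int_0^1\partial_xF(t,\tilde x+q(x-\tilde x))(x-\tilde x)\,dq$. Apply the hypothesis under the integral. ∎

### B. Instability of Periodic Solutions

The counterexamples use three classical facts.

- **(F1)** A periodic solution is unstable if its monodromy matrix has an eigenvalue of modulus greater than one. Such an eigenvalue persists under small changes of the matrix.
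- **(F2)** Consider $\dot x=A_{11}x+A_{12}y$, $\vartheta\dot y=A_{21}x+A_{22}y$ on a compact interval, with smooth coefficients and $A_{22}(t)$ Hurwitz. As $\vartheta\downarrow0$, the final state converges to that of the reduced system with $y=-A_{22}^{-1}A_{21}x$, whatever $y(0)$ is (Tikhonov's theorem [17, Ch. 11]).
- **(F3)** For small $d,q>0$, the equation $\varphi''+d\varphi'+(1+q\cos2t)\varphi=0$ has a Floquet exponent with real part $q/4-d/2+O(q^2+d^2)$ [18, Ch. 5].

## III. Network Model

### A. Inverter-Based Resource (IBR) Model

Each bus $i$ has a grid-forming inverter with angle $\theta_i\in\mathbb R$, frequency deviation $\omega_i$ and voltage magnitude $v_i$. It injects active power $P_i$ and reactive current $I_i=Q_i/v_i$, and obeys

$$
\begin{aligned}
\dot\theta_i&=\omega_i,\\
\tau_{\omega,i}\,\dot\omega_i&=-\omega_i+k_{p,i}\,(p_i(t)-P_i),\\
\tau_{v,i}\,\dot v_i&=u_i(t)-v_i-k_{q,i}\,v_i^{\alpha}I_i .
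\end{aligned}\tag{1}
$$

The gains and time constants are positive and may differ between buses. The exponent $\alpha\in\{0,1\}$ is common to all buses.

For $\alpha=1$ the voltage loop is driven by reactive power. This is the nonlinear model of [1, Appendix D], with the base frequency absorbed in $k_{p,i}$ and $u_i=|v_0|+k_{q,i}q_i^*$. For $\alpha=0$ it is driven by reactive current.

The inputs $p_i(t)$ and $u_i(t)$ contain the set-points and local loads. We call $u_i$ the *no-load voltage*. The voltage base is chosen to be a common ceiling on these, so that throughout the paper

$$u_i(t)\le1\qquad\text{for all } i,t.$$

### B. Line Model

A lossless quasi-static line $e=\{i,j\}$ has susceptance $b_e(t)\ge0$ and is open when $b_e(t)=0$. Put

$$\theta_e=\theta_i-\theta_j,\quad c=\cos\theta_e,\quad s=\sin\theta_e,\quad a=1-c,\quad w=v_iv_j .$$

Its flows are $P_{ij}=-P_{ji}=b_ews$ and $I_{ij}=b_e(v_i-v_j+av_j)$, with $I_{ji}$ defined symmetrically.

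Write $\varphi_i=\delta\theta_i$, $\nu_i=\delta\omega_i$, $\xi_i=\delta v_i$ and $\varphi_e=\varphi_i-\varphi_j$. At any state, equilibrium or not,

$$
\begin{aligned}
\delta P_{ij}&=b_ef_e,\qquad f_e:=wc\,\varphi_e+s(v_j\xi_i+v_i\xi_j),\\
\delta I_{ij}&=b_e(\xi_i-\xi_j+a\xi_j+v_js\varphi_e).
\end{aligned}\tag{2}
$$

The product $s\varphi_e$ does not depend on the orientation of $e$.

### C. Interconnection Model

The injections are $P_i=\sum_jP_{ij}$ and $I_i=\sum_jI_{ij}$. We call $p_i,u_i,b_e$ the *inputs*. They are piecewise continuous, with no limit on their rate of change.

**Definition 1 (Envelope).** Let $0<\varepsilon<1/2$ and $0<\gamma<\pi/2$. A solution is *admissible* if, for all $t\ge0$,

$$1-\varepsilon\le v_i(t)<1\ \text{ at every bus},\qquad|\theta_e(t)|\le\gamma\ \text{ whenever } b_e(t)>0 .$$

The grid has *frequency index at most $\mu$* if

$$\tau_{\omega,i}\,k_{p,i}\sum_{e\ni i}b_e(t)\le\mu\qquad\text{for all } i,t. \tag{3}$$

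It is *uniformly connected* if there is $\lambda>0$ such that, for all $\varphi$ and $t$,

$$\sum_eb_e(t)\varphi_e^2\ge\lambda\min_{q\in\mathbb R}\sum_i\frac{(\varphi_i-q)^2}{k_{p,i}}. \tag{4}$$

A *rotation* adds the same constant to all angles.

## IV. Decentralized Stability Certificate

### A. Main Result

Define two measures of voltage sag, both equal to $1-v$ to first order:

$$
\begin{array}{lll}
\alpha=0:& h(v)=1-v,& \eta(v)=(1-v)/v,\\[3pt]
\alpha=1:& h(v)=\sqrt2\,\sin\dfrac{\ln(1/v)}{\sqrt2},\quad& \eta(v)=\sqrt2\,\tan\dfrac{\ln(1/v)}{\sqrt2}.
\end{array}
$$

In both cases $\eta=-h/(vh')$. Let $\bar\eta=\eta(1-\varepsilon)$. We use the state $x=(\theta,\omega,\zeta)$, where $\zeta_i=\int_{v_i}^1q^{-\alpha}h(q)^{-1/2}dq$, and the positive definite quadratic form

$$
V(\varphi,\nu,\delta\zeta)=\sum_i\left[\frac{(\varphi_i+\tau_{\omega,i}\nu_i)^2+(\tau_{\omega,i}\nu_i)^2}{2k_{p,i}}+\frac{\tau_{v,i}\,\delta\zeta_i^2}{2Ck_{q,i}}\right],\tag{5}
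$$

with $1/C=(1-\varepsilon)^\alpha h(1-\varepsilon)$. This form does not depend on the lines.

**Theorem 1 (Decentralized Certificate for Trajectories).** Consider (1) on any lossless network with $u_i\le1$ and frequency index at most $\mu$. Suppose that

$$
\bar\eta<\frac{\cos\gamma}{4+2\cos\gamma},\qquad 0<\mu<\frac12-\bar\eta. \tag{6}
$$

Then the following hold for all $k_{q,i},\tau_{v,i}>0$.

1. For any two admissible solutions with the same inputs, $V(x-\tilde x)$ is nonincreasing.
2. If the grid is uniformly connected, then after a rotation of $\tilde x$,
$$V(x(t)-\tilde x(t))\le e^{-\rho t}\,V(x(0)-\tilde x(0)),\qquad\rho=\rho_0\min\{\lambda,1/\tau_{\max}\}.$$
Here $\tau_{\max}$ is the largest time constant in (1), and $\rho_0>0$ depends only on $\varepsilon,\gamma,\mu,\alpha$.
3. Every admissible solution is Lyapunov stable. If the grid is uniformly connected, all solutions starting near it converge to it exponentially, up to a rotation, whether or not they are admissible.

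As $\gamma\to0$, the first condition in (6) becomes $\varepsilon<1/7$ for $\alpha=0$ and $\varepsilon<0.1528\ldots$ for $\alpha=1$. Whenever the first condition holds, $\mu\le1/3$ suffices for the second.

**Corollary 1 (No Unforced Oscillations).** Assume the hypotheses of Theorem 1 and uniform connectivity. If the inputs have period $T$, then the angle differences, frequencies and voltages of all admissible solutions converge to the same $T$-periodic functions. If the inputs are constant, these limits are constant.

*Proof.* If $x(\cdot)$ is admissible, so is $x(\cdot+T)$. By part 2, the listed quantities change over one period by an exponentially small, hence summable, amount. Part 2 also shows that all limits agree. Constant inputs have every period. ∎

**Remark 1.** Once $(\varepsilon,\gamma)$ and the ceiling are agreed on, each hypothesis of Theorem 1 involves one bus with its incident lines. The voltage gains influence whether a trajectory stays in the envelope, but they face no further condition. The theorem does not assert that the envelope is invariant.

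The next result shows that the constants belong to the problem and are not artifacts of the storage function.

**Theorem 2 (Sharpness under Switching).** Fix $\alpha$, $\varepsilon$, $\gamma$ and $\mu>0$. There is a uniformly connected grid with frequency index at most $\mu$, periodic inputs that include line switching, and an unstable admissible periodic solution, in each of the following cases.

- (a) $\dfrac{\cos\gamma}{4+2\cos\gamma}$ is smaller than $\dfrac{\varepsilon}{1-\varepsilon}$ (for $\alpha=0$) or than $\ln\dfrac1{1-\varepsilon}$ (for $\alpha=1$).
- (b) $\mu>1/2$.

*Proof.* See Appendices A and B. ∎

For $\alpha=0$ the critical sag is therefore exactly $\cos\gamma/(4+3\cos\gamma)$. For $\alpha=1$, put $q=\cos\gamma/(4+2\cos\gamma)\le1/6$. The sufficient and necessary bounds on $\varepsilon$ differ by at most $q-\sqrt2\arctan(q/\sqrt2)\le q^3/6<0.001$.

When the lines are fixed, the coefficient $wc$ in (2) varies only in $[1-\sigma,1]$, where

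$$\sigma:=1-(1-\varepsilon)^2\cos\gamma .$$

The permissible frequency index then has order $\sigma^{-2}$.

**Theorem 3 (Fixed Lines).** Let all $b_e$ be constant and all $\tau_{\omega,i}$ be equal.

- (a) If $\sigma<1/10$ and the frequency index is at most $\mu<1/(200\sigma^2)$, then conclusions 1–3 of Theorem 1 hold with another positive definite quadratic form.
- (b) For all sufficiently small $\sigma$, there is a two-bus grid with frequency index $9/\sigma^2$ and an unstable admissible periodic solution. Every state on this solution passes the test of [1, Theorem 2].

*Proof.* See Appendix C. ∎

### B. Proof of Main Theorem

We differentiate $V$ along the variational equation at an arbitrary state of the envelope, and collect the result line by line.

#### 1) Notation setup

For reuse in Appendix C, Steps 1–4 assume only $\bar\eta<1/6$. They also allow

$$C=\frac{\bar\kappa}{(1-\varepsilon)^\alpha h(1-\varepsilon)}$$

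with any $\bar\kappa\in(0,1]$. Theorem 1 uses $\bar\kappa=1$. Define

$$\kappa(v)=Cv^\alpha h(v),\qquad\chi(v)=-Cv^\alpha h'(v),$$

so that $\kappa=v\chi\eta$. For $\alpha=1$ we have $v(vh')'=-h/2$. Hence, for both values of $\alpha$,

$$\kappa'+\chi=\frac{\alpha\kappa}{v},\qquad\chi'=\frac{\alpha^2\kappa}{2v^2}. \tag{7}$$

On $[1-\varepsilon,1)$ we have $\chi>0$ and $0<\eta\le\bar\eta$. By (7), $\kappa'=-\chi(1-\alpha\eta)<0$ and $(\kappa+v\chi)'=(\alpha+\alpha^2/2)\kappa/v\ge0$. Comparison with $v=1-\varepsilon$ gives

$$0<\kappa\le\bar\kappa,\qquad\kappa+v\chi\ge A:=\bar\kappa\,(1+1/\bar\eta). \tag{8}$$

Write $V=\sum_i(W_i+S_i)$, where $W_i$ and $S_i$ are the two terms in (5).

#### 2) Dissipation in the frequency loops

We drop the bus index where possible. Since $\tau_\omega\dot\nu=-\nu-k_p\delta P$,

$$\dot W=-\varphi\,\delta P-2\tau_\omega\nu\,\delta P-\tau_\omega\nu^2/k_p. \tag{9}$$

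For any $\mu'>\mu$,

$$-2\tau_\omega\nu\,\delta P\le\frac{\mu}{\mu'}\,\frac{\tau_\omega\nu^2}{k_p}+\frac{\mu'}{\mu}\,\tau_\omega k_p\,\delta P^2 .$$

By Cauchy–Schwarz and (3), $\tau_{\omega,i}k_{p,i}\delta P_i^2\le\mu\sum_{e\ni i}b_ef_e^2$. Summing over buses, with $\rho_1=1-\mu/\mu'$,

$$\sum_i\dot W_i\le-\sum_eb_e\left(\varphi_ef_e-2\mu'f_e^2\right)-\rho_1\sum_i\frac{\tau_{\omega,i}\nu_i^2}{k_{p,i}}. \tag{10}$$

#### 3) Dissipation in the voltage loops

Let $r=v$ if $\alpha=0$ and $r=\ln v$ if $\alpha=1$. The voltage equation becomes

$$m\dot r=g-I,\qquad m:=\frac{\tau_v}{k_q},\qquad g:=\frac{u-v}{k_qv^\alpha}. \tag{11}$$

Put $z=\delta r/(Ch)$. Then $\xi=\kappa z$ and $S=m\,\delta r^2/(2Ch)=mChz^2/2$. Differentiating both $\delta r$ and $h(v)$ in time gives

$$\dot S=z\,(\xi\,\partial_vg-\delta I)+\tfrac12\chi z^2(g-I).$$

The terms containing $g$ add up to

$$\frac{\chi z^2}{2k_qv^\alpha}\Big[(u-v)(1-2\alpha\eta)-2v\eta\Big].$$

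We have $u-v\le1-v$ and $(1-v)(1-2\alpha\eta)\le v\eta$. The second inequality is an equality for $\alpha=0$. For $\alpha=1$ it follows from $\eta\ge\ln(1/v)\ge1-v$, which also gives $0<1-2\eta\le v$.

The bracket is thus at most $-v\eta$, and the displayed expression is at most $-\kappa z^2/(2k_qv^\alpha)=-S/\tau_v$. Therefore

$$\dot S_i\le-S_i/\tau_{v,i}-z_i\,\delta I_i-\tfrac12\chi_iz_i^2I_i .$$

Adding (10), we obtain

$$\dot V\le-\sum_eb_e\left(D_e-2\mu'f_e^2\right)-\rho_1\sum_i\frac{\tau_{\omega,i}\nu_i^2}{k_{p,i}}-\sum_i\frac{S_i}{\tau_{v,i}}, \tag{12}$$

where, by (2),

$$
\begin{aligned}
D_e&=M_e+\varphi_e\big(f_e+s(v_jz_i+v_iz_j)\big)+aN_e,\\
M_e&=(\xi_i-\xi_j)(z_i-z_j)+\tfrac12(v_i-v_j)(\chi_iz_i^2-\chi_jz_j^2),\\
N_e&=(\kappa_i+\kappa_j)z_iz_j+\tfrac12(\chi_iv_jz_i^2+\chi_jv_iz_j^2).
\end{aligned}
$$

No gain or time constant appears in $D_e$.

#### 4) Dissipation in the lines

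We first show that $M_e\ge0$. Interpolate $v$ and $\xi$ linearly from bus $j$ to bus $i$ with a parameter $q\in[0,1]$, and set $z=\xi/\kappa(v)$. The derivatives $v_q$ and $\xi_q$ are constant, and $\xi_q=\kappa z_q+\kappa'v_qz$. By (7),

$$
\begin{aligned}
M_e&=\int_0^1\Big[\xi_qz_q+v_q\big(\tfrac12\chi z^2\big)_q\Big]dq\\
&=\int_0^1\Big[\kappa z_q^2+(\kappa'+\chi)v_qzz_q+\tfrac12\chi'v_q^2z^2\Big]dq
=\int_0^1\kappa\Big(z_q+\frac{\alpha v_qz}{2v}\Big)^2dq\ge0 .
\end{aligned}
$$

Next put

$$U_i=v_jz_i,\quad U_j=v_iz_j,\quad U=U_i+U_j,\quad X=\kappa_iU_i+\kappa_jU_j .$$

Below, $\sum_l$ runs over the two ends $l\in\{i,j\}$. By (2), $wc\,\varphi_e=f_e-sX$. By (8),

$$wN_e=XU+\sum_l\left(\tfrac12v_l\chi_l-\kappa_l\right)U_l^2\ge XU+\tfrac12\sum_l(A-3\kappa_l)U_l^2 .$$

Since $s^2-ac=a$,

$$
\begin{aligned}
wc\,D_e&\ge(f_e-sX)(f_e+sU)+ac\,wN_e\\
&\ge f_e^2+sf_e(U-X)-aXU+\frac{ac}2\sum_l(A-3\kappa_l)U_l^2 .
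\end{aligned}
$$

Finally,

$$XU=\sum_l\kappa_lU_l^2+(\kappa_i+\kappa_j)U_iU_j\le\tfrac12\sum_l(3\kappa_l+\bar\kappa)U_l^2 .$$

This yields the line inequality

$$
wc\,D_e\ge f_e^2+\sum_l\Big[sf_e(1-\kappa_l)U_l+\frac a2\big(cA-\bar\kappa-3(1+c)\kappa_l\big)U_l^2\Big]. \tag{13}
$$

#### 5) Absorbing the frequency terms

Take $\bar\kappa=1$ and $\mu<\mu'<1/2-\bar\eta$. Put

$$\Lambda=cA-1,\qquad\Delta=\Lambda-3(1+c)=c/\bar\eta-4-2c .$$

The function $\Delta$ increases with $c$ and vanishes at $c_0=4\bar\eta/(1-2\bar\eta)$. By (6), $c_0<\cos\gamma$. So $\Delta$ has a positive lower bound on the envelope.

Consider $G(c)=1-2\mu'c-(1+c)/\Lambda$, which is concave on $[c_0,1]$. At the endpoints,

$$G(1)=1-2\mu'-2\bar\eta>0,\qquad G(c_0)=\tfrac23-2\mu'c_0>\tfrac23-4\bar\eta>0 .$$

So $G$ has a positive lower bound on $[c_0,1]$.

The coefficient of $\frac a2U_l^2$ in (13) equals $\Delta+3(1+c)(1-\kappa_l)$. It is at least $\Delta$ and at least $\Lambda(1-\kappa_l)^2$. For $0<q<1$ it is therefore at least $q\Delta+(1-q)\Lambda(1-\kappa_l)^2$. Complete the square in $(1-\kappa_l)U_l$, using $s^2=a(1+c)$ and $w\le1$:

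$$wc\left(D_e-2\mu'f_e^2\right)\ge\Big[1-2\mu'c-\frac{1+c}{(1-q)\Lambda}\Big]f_e^2+\frac{q\Delta}2\,a\sum_lU_l^2 .$$

For small $q$, the bracket has a positive lower bound on the envelope. Moreover,

$$(wc\,\varphi_e)^2\le2f_e^2+8a\sum_lU_l^2,\qquad1-\sigma\le wc\le1 .$$

Hence there is $\rho_2>0$, depending only on $\varepsilon,\gamma,\mu,\alpha$, such that every closed line satisfies

$$D_e-2\mu'f_e^2\ge\rho_2\,\varphi_e^2. \tag{14}$$

#### 6) Concluding stability

By (12) and (14), $\dot V\le-R_t$ with

$$R_t=\rho_2\sum_eb_e(t)\varphi_e^2+\rho_1\sum_i\frac{\tau_{\omega,i}\nu_i^2}{k_{p,i}}+\sum_i\frac{S_i}{\tau_{v,i}} .$$

In the coordinates $(\theta,\omega,\zeta)$, neither $V$ nor $R_t$ depends on the state, and the envelope is convex at each time. Lemma 1 gives part 1.

The quantity $\sum_i(\theta_i+\tau_{\omega,i}\omega_i)/k_{p,i}$ has derivative $\sum_ip_i(t)$ along every solution. After a rotation, the difference of two solutions therefore satisfies $\sum_i(\varphi_i+\tau_{\omega,i}\nu_i)/k_{p,i}=0$ for all time. On this subspace,

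$$\sum_i\frac{(\varphi_i+\tau_{\omega,i}\nu_i)^2}{k_{p,i}}=\min_q\sum_i\frac{(\varphi_i-q+\tau_{\omega,i}\nu_i)^2}{k_{p,i}} .$$

Together with (4), this gives

$$\sum_iW_i\le\frac1\lambda\sum_eb_e\varphi_e^2+\frac32\tau_{\max}\sum_i\frac{\tau_{\omega,i}\nu_i^2}{k_{p,i}} .$$

Thus $R_t\ge\rho V$, which proves part 2.

For part 3, enlarge $\varepsilon$ and $\gamma$ slightly while keeping (6). A solution starting near an admissible one obeys part 1 for as long as it stays in the larger envelope. Since $|dv/d\zeta|\le1$, it cannot reach the new angle limits or the new lower voltage limit.

It cannot reach $v_i=1$ either. While all voltages are at most one, $I_i\ge-(1-v_i)\sum_{e\ni i}b_e$. Hence $\frac d{dt}(1-v_i)\ge-K(1-v_i)$ for a constant $K$. The solution therefore stays in the larger envelope, and parts 1 and 2 apply for all time. ∎

## V. Numerical Example

Table I evaluates the limits on $\varepsilon$ given by Theorems 1 and 2.

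**Table I. Voltage band below the ceiling (rounded).**

| Angle limit $\gamma$ | $\alpha=0$: exact threshold | $\alpha=1$: certified below | $\alpha=1$: counterexample above |
|---|---|---|---|
| $\to0^\circ$ | 14.29% | 15.29% | 15.35% |
| $30^\circ$ | 13.13% | 13.97% | 14.02% |
| $45^\circ$ | 11.55% | 12.21% | 12.24% |
| $60^\circ$ | 9.09% | 9.50% | 9.52% |

Consider the model of [1] with no-load voltages at most $1.05$ p.u. and bus voltages in $[0.95,1.05)$ p.u. Then $\bar\eta\approx0.1003$, and (6) holds with $\gamma=59^\circ$ and $\mu=0.399$. Ordinary voltage and angle limits thus lie inside the envelope.

The frequency condition is more demanding. Take a $2\%$ droop at $60$ Hz and $\sum_{e\ni i}b_e=5$ p.u. The change of voltage base multiplies the susceptances by $1.05^2$, and (3) requires $\tau_{\omega,i}$ below about $9.6$ ms. By Theorem 2(b), no test based on these data that allows arbitrary switching can accept more than about $12$ ms.

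The certificate also covers trajectories that fail frozen-time tests. Take two identical buses with $\alpha=0$, $b_e=10$, $k_q=0.3$, $u=1$ and equal voltages. Let the load produce one angle pulse of height $30^\circ$ and total length $0.2\tau_v$ in each period $2\tau_v$. The sag $y=1-v$ obeys

$$\tau_v\dot y=-y+3(1-y)(1-\cos\theta_e).$$

Each pulse adds at most $0.081$ to $y$, and each pause multiplies it by $e^{-1.8}<0.17$. So $y\le0.1$ for all time if $0<y(0)\le0.017$, and Theorem 1 certifies the trajectory for $\mu<7/18$.

Now freeze the Jacobian at the top of a pulse and restrict it to $\xi_1=\xi_2$, $\varphi_1=-\varphi_2$. The constant term of its characteristic polynomial has the sign of $1-k_qb_ea(1+2/c)\approx-0.33$, so it has a positive eigenvalue. Together with Theorem 3(b), this shows that frozen-time stability is neither necessary nor sufficient for the stability of a moving state.

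## VI. Conclusion

For droop-controlled inverters on lossless quasi-static lines, a voltage band, an angle limit and one inequality per bus certify stability along trajectories with arbitrarily fast inputs. On a uniformly connected grid, they also exclude unforced and subharmonic oscillations within the envelope. Under switching, the band is exact for reactive-current feedback and nearly exact for reactive-power feedback.

The counterexample for the band uses switching, so the exact band for fixed lines remains open, as does the best constant in Theorem 3. Losses, line dynamics and inner control loops lie outside the model, and oscillations caused by them are not excluded.

## VII. AI Usage Disclosure

This paper, including its proofs, was written by an AI system. The numbers in Section V come from closed-form expressions. No simulations were run.

## Appendix

### A. Proof of Theorem 2(a)

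The construction spreads a voltage perturbation over many buses so that its amplitude decays more slowly than the inverse square root of their number. It then connects these buses in series to collect the perturbation again.

Let $R=1+2/\cos\gamma$, and let $r(v)$ be as in (11). By hypothesis we can choose $1-\varepsilon<v_-<v_+<1$ with

$$\beta:=R\,v_-^{\alpha-1}\big(r(v_+)-r(v_-)\big)>\tfrac12 .$$

Take a ring of buses $0,1,\dots,N$, where $N=2n+1$, with lines of susceptance one when closed. The two *end buses* $0$ and $N$ have $m=1/2$ and $k_p=1$. The *interior buses* have $m=1$ and form $n$ pairs $(1,2),\dots,(2n-1,2n)$. Put $\Phi=\varphi_0-\varphi_N$.

Any smooth angle trajectory solves (1) for suitable $p_i(t)$, so we prescribe the angles. They are constant during each step below, and are moved between steps while all lines are open.

*Two operations.* We first work in an idealized model. It has $\tau_\omega=0$, $g=0$ in (11), and $k_p=\infty$ at interior buses, meaning that $\delta P_i=0$ there.

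- **Mixing.** Close the lines of an arc at zero angle and wait. The voltages equalize exponentially, while $\sum m_ir_i$ and $\sum m_i\delta r_i$ are conserved. In the limit, $r$ and $\delta r$ are replaced by their $m$-weighted means on the arc. The angle perturbations equalize independently.
- **Pumping.** Take a pair whose two buses have equal $v$ and equal $\delta r$, and close its line at angle $\gamma$. The condition $f_e=0$ gives $\varphi_e=-2s\xi/(vc)$. Hence $\dot r=-av$ and $\delta\dot r=-a\xi+2s^2\xi/c=aR\xi$. The voltage falls, and $v^R\delta r$ is constant.

*One cycle.* Start with all voltages equal to $v_+$, and with $\delta r=0$ and $\Phi=1$. Below, $K_1,\dots,K_4$ are positive constants independent of $n$.

1. Close the line $\{0,N\}$ with $\theta_0-\theta_N=-\gamma$. Initially $\delta\dot r=2v_+\sin\gamma$ at both ends. After a short fixed time, both ends have $\delta r=K_1$ and voltage at least $v_-$.

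2. Mix the arc $N,0,1,2$. Now $\Phi=0$, and $\delta r=K_1/3$ on this arc.

3. For $k=1,\dots,n$, pump the first $k$ pairs down to $v_-$, and then, if $k<n$, mix the first $k+1$ pairs. Let $d_k$ be the common value of $\delta r$ after the $k$th pumping. Mixing multiplies it by $k/(k+1)$ and raises $r$ by $(r(v_+)-r(v_-))/(k+1)$. The next pumping preserves $v^R\delta r$, so
$$\ln\frac{d_{k+1}}{d_k}=\frac{\beta-1}{k+1}+O(k^{-2}).$$
Therefore $d_n\ge K_2n^{\beta-1}$.

4. Mix all buses. They now share a voltage in $[v_-,v_+]$ and a value $\delta r\ge\frac23d_n$, and $\Phi=0$.

5. Close the $N$ lines of the path $0,1,\dots,N$, each at angle $N^{-1/2}$. An end bus has half the $m$ and half the lines of an interior bus. So $v$ and $\delta r$ remain uniform, and each line has $\varphi_e=\Phi/N$. With $\Psi=\Phi/\sqrt N$ and primes denoting derivatives in $t/N$,
$$
\begin{aligned}
r'&=-2Na\,v,\\
\delta r'&=-2\big(Na\,\xi+\sqrt N s\,v\Psi\big),\\
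\Psi'&=-2\big(v^2c\,\Psi+2\sqrt N s\,v\xi\big).
\end{aligned}
$$
Here $Na\to1/2$ and $\sqrt Ns\to1$ as $n\to\infty$, and initially $\Psi=0$. After a short fixed interval of $t/N$, we still have $v>1-\varepsilon$, and $|\Psi|\ge K_3d_n$.

At the end of Step 5, $|\Phi|\ge K_4n^{\beta-1/2}$. Fix $n$ so large that this exceeds $2$ and that $N^{-1/2}\le\gamma$.

Complete the cycle by a reset that returns $v$ to $v_+$ and $\delta r$ to zero without changing $\varphi_0$ or $\varphi_N$. In the monodromy matrix on $(\varphi_0,\varphi_N,\delta r)$, the rows for $\delta r$ vanish. The remaining $2\times2$ block fixes $(1,1)$ and multiplies $\Phi$ by a number of modulus greater than $2$. That number is an eigenvalue.

*Removing the idealizations.* With $n$ fixed, make the following changes in order. By (F1), each preserves an eigenvalue outside the unit circle. The voltages stay strictly inside the envelope throughout.

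- Replace the mixing limits by long finite times, chosen from the last to the first.
- Set $u_i=v_+$ and $k_{q,i}=\tau_v/m_i$, with $\tau_v$ large. Then $g=O(1/\tau_v)$ is a regular perturbation of Steps 1–5. For the reset, open all lines for a large multiple of $\tau_v$, during which $\tau_v\dot\xi=-\xi$. A small adjustment of $u_i(t)$, keeping $u_i<1$, returns the voltages exactly to $v_+$. The solution is now periodic.
- Give the interior buses a common large finite $k_p$. In each step, the sum of the $\varphi_i$ is conserved on every connected component without an end bus, and it affects no other variable. The other interior angle variables are fast. Their matrix is minus a grounded Laplacian, or minus a Laplacian restricted to zero-sum vectors, so it is Hurwitz. By (F2), the monodromy matrix tends to a block triangular matrix with the previous one as a diagonal block.
- Give the path lines a small positive susceptance whenever they were open, and adjust $p_i,u_i$ to keep the same solution. The grid is now uniformly connected. The angle limit holds on these lines if all angles lie in $[0,\gamma]$ in Steps 1–4 and are moved along straight segments between steps.
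- Choose $\tau_\omega>0$ so small that (3) holds and, by (F2), the unstable eigenvalue persists. ∎

### B. Proof of Theorem 2(b)

Take $n$ identical buses indexed by $\mathbb Z_n$, with $p_i=0$ and $u_i=v_+\in(1-\varepsilon,1)$. Choose $b$ and $v_+$ so that $\tau_\omega k_pb<\mu$ and $\tau_\omega K>1/2$, where $K=k_pbv_+^2$.

At time $t$, join each bus $i$ to bus $l(t)-i$, if these differ, by a line of susceptance $b$. Here $l(t)=-\lfloor n\Omega t/\pi\rfloor$, and $\Omega>0$ is chosen below. Each bus has at most one closed line.

The flat state $\theta=0$, $v=v_+$ is an admissible solution. Its angle perturbations obey

$$\tau_\omega\ddot\varphi_i+\dot\varphi_i+K(\varphi_i-\varphi_{l-i})=0 .$$

With $\mathrm j=\sqrt{-1}$, the substitution $\varphi_i=\operatorname{Re}(\psi e^{2\pi\mathrm ji/n})$ gives

$$\tau_\omega\ddot\psi+\dot\psi+K\psi=Ke^{-2\pi\mathrm jl(t)/n}\,\bar\psi .$$

The exponential has period $\pi/\Omega$ and tends uniformly to $e^{2\mathrm j\Omega t}$ as $n\to\infty$.

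Let $H(q)=\tau_\omega q^2+q+K$. For real $d$, the limiting equation has a nonzero solution $\psi_0e^{(d+\mathrm j\Omega)t}$ whenever $|H(d+\mathrm j\Omega)|=K$. For small $\Omega$,

$$|H(\mathrm j\Omega)|^2=K^2+\Omega^2\left(1-2\tau_\omega K+\tau_\omega^2\Omega^2\right)<K^2 .$$

Since $|H(d+\mathrm j\Omega)|\to\infty$ as $d\to\infty$, such a solution exists with $d>0$.

By (F1), the flat state is unstable for large $n$. It remains unstable when a sufficiently weak permanent spanning tree is added. This makes the grid uniformly connected and keeps (3). ∎

### C. Proof of Theorem 3

*(a)* Add $\tau_\omega\sum_eb_e\varphi_e^2$ to $V$. Its derivative combines with the middle term of (9) and replaces $f_e$ there by $f_e-\varphi_e$. So (12) holds with $2\mu'(f_e-\varphi_e)^2$ in place of $2\mu'f_e^2$. Choose $\mu'>\mu$ with $200\mu'\sigma^2<1$.

Since $\sigma<1/10$, we have $c\ge wc\ge0.9$. For both values of $\alpha$,

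$$\bar\eta\le\frac{\varepsilon}{1-\varepsilon}\le(1-\sigma)^{-1/2}-1\le0.55\,\sigma .$$

For $\alpha=1$, the first inequality follows from $d\eta/d\ln(1/v)=1+\eta^2/2\le1+\eta$.

Take $\bar\kappa=7.5\bar\eta\le4.2\sigma$. The coefficient of $\frac a2U_l^2$ in (13) is then at least $7.5\,(c-(4+2c)\bar\eta)\ge4$. Put $Z=|s|(|U_i|+|U_j|)$, so that $Z^2\le4a\sum_lU_l^2$. Then (13) gives

$$wc\,D_e\ge f_e^2-|f_e|Z+\tfrac12Z^2=\tfrac12\big[f_e^2+(Z-|f_e|)^2\big]=:\Gamma .$$

On the other hand, $wc\,(f_e-\varphi_e)=(wc-1)f_e+sX$. By Cauchy–Schwarz,

$$|wc\,(f_e-\varphi_e)|\le\sigma\big(5.2|f_e|+4.2(Z-|f_e|)\big)\le\sigma\sqrt{90\,\Gamma}.$$

Hence

$$wc\,\big(D_e-2\mu'(f_e-\varphi_e)^2\big)\ge(1-200\mu'\sigma^2)\,\Gamma .$$

Also $(wc\,\varphi_e)^2\le(|f_e|+Z)^2\le10\,\Gamma$, so the analogue of (14) holds. The term added to $V$ is at most $\tau_\omega R_t/\rho_2$, and Step 6 completes the proof.

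*(b)* Take two identical buses with $\tau_\omega k_pb_e=9/\sigma^2$. Put $\bar w=1-\sigma/2$ and $\Omega^2=2k_pb_e\bar w/\tau_\omega$. Prescribe $v_1=v_2=1-\varepsilon q(t)$ and $\theta_1=-\theta_2=\gamma q(t)/2$, where $q(t)\in(0,1)$ is the smooth solution of

$$(1-\varepsilon q)^2\cos(\gamma q)=\bar w\left(1+\tfrac\sigma2\cos2\Omega t\right).$$

This solution exists because the right side lies in $(1-\sigma,1)$, while the left side decreases from $1$ to $1-\sigma$ with nonzero derivative. Define $p_i,u_i$ by (1). Then $u_i\le1$ if $\tau_v$ and $k_q$ are small.

Fix $\tau_v$ and let $k_q\to0$. The variational equation becomes block triangular. In the time $t'=\Omega t$, its angle-difference block is

$$\varphi_e''+\frac{\sigma}{\sqrt{18\bar w}}\,\varphi_e'+\left(1+\tfrac\sigma2\cos2t'\right)\varphi_e=0 .$$

By (F3), it has a Floquet exponent with real part $\sigma\big(\tfrac18-\tfrac1{\sqrt{72}}\big)+O(\sigma^2)$, which is positive for small $\sigma$. By (F1), the solution is unstable for all sufficiently small $k_q>0$.

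The test of [1, Theorem 2] holds whenever its normalized budget $d_e/(b_ev_1v_2)$ is at least $2/\cos\theta_e$. Here $d_e$ is the inverse of the logarithmic voltage droop gain, and it tends to infinity as $k_q\to0$. Every state on the solution therefore passes that test. ∎
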